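# Switching Off Scalar Egocentric Learning: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—In egocentric modeling, agents share the running average of a scalar statistic and re-optimize their local policies against it every $L$ stages. We ask whether the measurements can stop once the average has converged. The benchmark is a replay of the learned sequence of policies on an independent copy of the system, which needs no communication. We consider finite Markov models with finitely many policy thresholds, under an ergodicity and aperiodicity assumption. For large $L$, learning and replay earn the same long-run reward unless the limit is an attracting threshold between two policies. At such a threshold they differ by $(\kappa+o(1))/L^2$, where $\kappa$ is given by an explicit covariance. The order is sharp: in a four-state example, learning beats every communication-free controller by exactly $1/(2L^2)$. We also prove that threshold limits occur in the Roboflag drill of Seah and Shamma when cohesion is strong, the discount factor is small, and $L$ is large.

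## I. INTRODUCTION

A common way to design a multiagent controller is to let each agent optimize against a crude model of the others, and to fit that model from data. Fitting requires measurements of the whole system, while the resulting policies are local. One expects the measurements to be temporary: once the model has converged, they should no longer be needed.

Seah and Shamma [1] studied such a scheme for two defenders in a Roboflag drill. The model is a single number $\theta$, the frequency with which one defender is to the left of the other. They proved that its running estimate converges under two idealizations: optimal policies are smoothed, and each observation is an unbiased sample of a steady-state probability. The limit then describes a fixed decentralized controller that is consistent with its model.

Later work developed this notion of consistency into empirical-evidence equilibrium [2], with convergence of greedy and smoothed iterations under weak coupling [3]. Without smoothing, a learning process can converge to a point of indifference and keep switching policies there. Differential inclusions describe such limits for misspecified learners [4], for Q-learning [5], and for recursions with Markov noise [6]. These results locate the limit of the parameter. They do not measure what the continuing observations contribute to performance.

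In this paper we determine that contribution for scalar models, using neither idealization. The weight of each new observation tends to zero, but at a threshold it can still decide which policy comes next. The policy therefore stays correlated with states that the agents cannot see.

Our main result is that, under Assumption 2.1 below, this correlation is worth $(\kappa+o(1))/L^2$ per stage as the revision period $L$ grows. For comparison, the transients caused by switching are of order $1/L$, and other revision rules can gain order $L^{-3/2}$ from the same measurements.

Section II gives the model and the benchmark. Section III solves an example exactly and exhibits threshold limits in the Roboflag drill. Section IV states and proves the main result. Section V relates it to other work.

## II. LEARNING AND REPLAY

### A. Markov Model

The system has a finite state space $\mathcal S$, and each agent sees only a local part of the state. A *profile* is a choice of one stationary local policy for each agent. The modeled statistic is a function $f:\mathcal S\to\{0,1,\dots,m\}$.

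The parameter range $[0,m]$ is partitioned into finitely many intervals of positive length, called *cells*. Their common endpoints are *thresholds*. When $\theta$ lies in cell $j$, the agents use a fixed profile with transition matrix $P_j$ and expected stage reward $r_j:\mathcal S\to\mathbb R$. The reward is any performance measure and need not be what the agents optimize.

Exact discounted optimization has this form when the presumed costs and transition probabilities are continuous and piecewise polynomial in $\theta$, as in [1]. Indeed, there are finitely many deterministic policies, and each has a piecewise rational value. At a threshold, the agents use one of the two adjacent profiles.

**Assumption 2.1:** Each $P_j$ has a single recurrent class. This class contains states $s,s'$ with $P_j(s,s)>0$, $P_j(s',s')>0$, and $f(s')-f(s)=1$.

Let $\pi_j$ be the stationary distribution of $P_j$, and put
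$$\Pi_j=\pi_jf,\qquad R_j=\pi_jr_j,\qquad \psi_j=\sum_{k\ge1}(P_j^kf-\Pi_j),\qquad h_j=\sum_{k\ge0}(P_j^kr_j-R_j).$$

### B. Iterations without Idealization

**Algorithm 2.1:** Choose $\theta(0)$ and $s(0)$. For $n=0,1,\dots$:

1. Let $\sigma_n$ be the cell of $\theta(n)$. Use its profile for the $L$ transitions from $s(nL)$ to $s(nL+L)$.
2. Measure $S_n=\sum_{k=1}^Lf(s(nL+k))$.
3. Set $\theta(n+1)=\theta(n)+\frac1{n+1}\big(S_n/L-\theta(n)\big)$.

Write $X_n=s(nL)$, and let $\mathcal F_n$ be the history up to stage $nL$. By the definitions of $\psi_j$ and $h_j$, the following are bounded martingale differences:
$$S_n-L\Pi_{\sigma_n}-\psi_{\sigma_n}(X_n)+\psi_{\sigma_n}(X_{n+1}),\tag{1}$$
$$\sum_{k=0}^{L-1}r_{\sigma_n}(s(nL+k))-LR_{\sigma_n}-h_{\sigma_n}(X_n)+h_{\sigma_n}(X_{n+1}).\tag{2}$$

Convergence follows from a standard crossing argument.

**Proposition 2.1:** Under Assumption 2.1, $\theta(n)$ converges almost surely to a possibly random limit $\theta^*$. For a constant $C$ independent of $L$,
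$$\limsup_n\Big|\theta^*-\frac1n\sum_{k<n}\Pi_{\sigma_k}\Big|\le C/L .$$

*Proof:* We have $n\theta(n)=\sum_{k<n}S_k/L$. By the strong law for (1), whenever $\sigma_k=j$ for $n'\le k<n$,
$$n\theta(n)-n'\theta(n')=(n-n')\Pi_j+o(n),$$
uniformly in $n'$.

Suppose $\theta(n)$ does not converge. Choose $u<u'$ strictly between its lower and upper limits, in the interior of one cell $j$, with $\Pi_j\notin[u,u']$. If $\Pi_j<u$, consider the infinitely many passages within this cell from $\theta(n')\le u$ to $\theta(n)\ge u'$. They give $n(u'-u)\le o(n)$, a contradiction. If $\Pi_j>u'$, use downward passages.

Averaging (1) gives the second assertion. □

At a threshold $c$, label the left and right cells $-$ and $+$, and put
$$a=\Pi_--c,\qquad b=c-\Pi_+ .$$
We call $c$ *sliding* if $a,b>0$, so that both profiles push $\theta$ toward $c$. For $n\ge1$, the scaled error
$$Z_n=nL(\theta(n)-c)\quad\text{satisfies}\quad Z_{n+1}=Z_n+S_n-cL .\tag{3}$$
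The sign of $Z_n$ selects the profile, and its increments do not shrink with $n$.

### C. Communication-Free Control

A controller is *communication-free* if each agent's action depends only on its own local history, the time, and a shared random seed independent of the system.

The *replay* is one such controller. Its seed is the schedule $(\sigma_n)$ produced by a run of Algorithm 2.1, which could be simulated in advance. It applies this schedule to a second copy $s'(k)$ of the system, with independent noise. The *replay gap* is
$$D_n=\frac1{nL}\sum_{i<n}\sum_{k=0}^{L-1}\big[r_{\sigma_i}(s(iL+k))-r_{\sigma_i}(s'(iL+k))\big].$$
Both copies use the same profiles at the same times, so $D_n$ isolates the effect of measuring the system being controlled.

## III. TWO SCENARIOS

### A. A Tracking Problem

Two agents have positions $x_1,x_2\in\{0,1\}$. The positions $x_2(k)$ are independent fair bits. Agent 1 sees only $x_1$ and chooses $x_1(k+1)=u(k)$. The reward is $1$ if $u(k)=x_2(k)$, and $0$ otherwise.

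The statistic is the relative position $f=1+x_2-x_1$. Agent 1 minimizes the presumed cost $(1-\theta)u$, choosing $u=1$ exactly when $\theta>1$. Thus it goes right if Agent 2 has on average been to its right. Assumption 2.1 holds, and $c=1$ is sliding with $a=b=\frac12$.

**Theorem 3.1:** In the tracking problem, Algorithm 2.1 satisfies $|\theta(n)-1|\le1/n$. The almost sure long-run rewards are those of Table I.

**TABLE I.** Long-run reward in the tracking problem.

| Controller | Reward |
|---|---|
| Centralized optimum | $1$ |
| Any communication-free controller | $\frac12$ |
| Algorithm 2.1 with softmax policies at any fixed temperature | $\frac12$ |
| Algorithm 2.1, any $L\ge1$ | $\frac12+\frac1{2L^2}$ |
| Majority of $x_2$ over the last interval, odd $L\to\infty$ | $\frac12+\frac{1+o(1)}{\sqrt{2\pi}\,L^{3/2}}$ |

For $L=1$, the converged learner matches centralized control. Freezing $\theta$ at any time loses the entire advantage.

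*Proof:* The first row is clear. The second holds because $x_2(k)$ is independent of $u(k)$ and the past. Under softmax, replacing $\theta(n)$ by $\theta(n-1)$ changes the action probabilities by $O(1/n)$ and restores this independence. This gives the third row.

For Algorithm 2.1, recursion (3) reads
$$Z_{n+1}=Z_n+B_n-L\,\mathbf 1\{Z_n\ge1\},$$
where the $B_n=\sum_{k=1}^Lx_2(nL+k)$ are independent $\mathrm{Bin}(L,\frac12)$ variables. Hence $|Z_n|\le L$. The chain enters $\{1-L,\dots,L\}$ and is irreducible there. Its stationary law is a known one for oscillating random walks [7, Prop. 6.5]:
$$\nu(z)=\nu(1-z)=\Pr[B\ge z]/L,\qquad z\ge1 .$$
To check this, let $B,B'$ be independent $\mathrm{Bin}(L,\frac12)$ variables. The mass arriving at $y\ge1$ is
$$\big(\Pr[B-y\ge B']+\Pr[0\le B-y<B']\big)/L=\nu(y).$$
The case $y\le0$ is symmetric.

Write $Z_{n+1}=W+x_2(nL+L)$, where $W$ is independent of the last bit. If $W=0$, the next action equals that bit. Otherwise it does not depend on the bit. With $B''\sim\mathrm{Bin}(L-1,\frac12)$ independent of $B$, stationarity gives
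$$L\Pr[W=0]=\Pr[B\ge1+B'']+\Pr[B\ge L-B'']=2\Pr[\mathrm{Bin}(2L-1,\tfrac12)\ge L]=1 .$$
So the first stage of an interval succeeds with probability $\frac12+\frac1{2L}$, and each other stage with probability $\frac12$. The ergodic theorem gives the fourth row.

Under the majority rule, the last bit is decisive with probability $\Pr[B''=(L-1)/2]\sim\sqrt{2/(\pi L)}$. This gives the fifth row. □

### B. The Roboflag Drill

We recall the model of [1, Sec. II]. The state $(x_1,x_2,\alpha_A,\alpha_B)\in\{1,\dots,10\}^4$ lists the positions of two defenders and two attackers. Defender 1 counts as the left defender when $x_1\le x_2$, and $f=\mathbf 1\{x_1\le x_2\}$.

Each defender intends a move $u_i\in\{-1,0,1\}$ within the field. A move toward the other defender succeeds with probability $p$, and a move away with probability $q$, where $0<q<\frac12<p<1$. An attacker sharing a site with a defender reappears at a uniformly random site at the next stage. Other attackers stay put. All these random choices are independent.

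Defender 1 presumes that its moves succeed with probabilities
$$\hat p_{+1}=\theta p+(1-\theta)q,\qquad \hat p_{-1}=\theta q+(1-\theta)p,$$
and it ignores interceptions by Defender 2. It minimizes the $\rho$-discounted sum of the stage costs $\min_jE|x_1(k+1)-\alpha_j|$. Defender 2 solves the same problem with $1-\theta$ in place of $\theta$.

**Theorem 3.2:** Take $p<1$ sufficiently close to $1$, then $q>0$ sufficiently small, and then $\rho>0$ sufficiently small. The drill satisfies Assumption 2.1. There is a threshold $c\in(0.49,0.5]$ such that $\Pi_j>0.9$ on every cell to its left and $\Pi_j<0.1$ on every cell to its right. For all large $L$, $\theta(n)\to c$ almost surely.

In this regime the limit is sliding, and every frozen value of $\theta$ is wrong by more than $0.39$ about the behavior it induces.

*Proof:* A *pursuit policy* stays put when on an attacker and otherwise moves toward a nearest attacker. Its only freedom is at the *tie states*, where the attackers are equidistant on opposite sides. Call a state with $x_1=x_2$ *diagonal*.

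*Step 1: The optimal policies.* Let $d$ be the distance to a nearest attacker. If $d=0$, staying costs $0$ and moving costs at least $\min\{q,1-p\}$. If $d>0$, a pursuit move $u$ costs $d-\hat p_u$, and every other action costs at least $d$.

For $\rho\le\frac12$, the Bellman contraction shows that the optimal cost is bounded and Lipschitz in $\theta$, uniformly in $\rho$. Hence, for small $\rho$, the optimal policies are pursuit policies.

At a tie state $s$, Defender 1's cost-to-go for moving right minus that for moving left is $(p-q)(1-2\theta)$, plus a term whose size and Lipschitz constant are $O(\rho)$. This difference is strictly decreasing, with one zero $c_s=\frac12+O(\rho)$. Away from the thresholds, Defender 1 therefore goes right exactly when $\theta>c_s$, and Defender 2 exactly when $\theta<1-c_s$.

Set $c=\max_s\min\{c_s,1-c_s\}$, so that $\frac12-O(\rho)\le c\le\frac12$. The profiles are of two types.

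- *Left of $c$:* some diagonal state has $(u_1,u_2)=(-1,+1)$, and none has $(+1,-1)$.
- *Right of $c$:* no diagonal state has $(-1,+1)$.

There are finitely many pursuit profiles. It therefore suffices to estimate $\Pi$ for each profile of these types, which fixes $p$ and $q$ before $\rho$ is chosen.

We use one observation repeatedly: *defenders on adjacent sites never both intend to move toward each other.* Otherwise each of the two sites would be closer to the attackers than the other.

*Step 2: Removing the waiting times.* Call a state *stuck* if both defenders intend to move away from each other. The attackers are then stationary, and the state is left with probability $2q-q^2$. Let $\tilde P$ be the chain obtained by conditioning on leaving at stuck states. It extends continuously to $p\in[\frac12,1]$, $q\in[0,\frac12]$. At $q=0$, exactly one defender leaves a stuck state, each with probability $\frac12$.

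For all these parameters, every diagonal state is accessible from every state. To see this, note that until an interception occurs, some defender can always advance toward an attacker. After an interception, both attackers can be placed at one site $y$ and keep reappearing there. Unless both defenders are at $y$, one of them then intends a move toward the other, which also takes it closer to $y$. So $(y,y,y,y)$ is accessible. From it we reach any $(y,y,\alpha_A,\alpha_B)$, and by repeating the argument, any diagonal state.

Thus $\tilde P$ has one recurrent class, containing all diagonal states, and its stationary law $\tilde\pi$ is continuous in $(p,q)$. For $q>0$ the original chain has the same recurrent class. When also $p<1$, the states $(2,1,10,10)$ and $(1,1,1,1)$ verify Assumption 2.1.

Let $\mathcal K_i$ be the set of stuck states with $f=i$. Restoring the waiting times gives
$$\Pi=\frac{\tilde\pi(\mathcal K_1)+O(q)}{\tilde\pi(\mathcal K_1)+\tilde\pi(\mathcal K_0)+O(q)} .\tag{4}$$

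*Step 3: Right of $c$.* At $q=0$ the set $\{x_1\ge x_2\}$ is closed, because no diagonal state is stuck and adjacent defenders cannot swap. This set misses $\mathcal K_1$, so $\tilde\pi(\mathcal K_1)=0$. For $p<1$, the path
$$(2,2,3,4)\to(3,2,3,4)\to(3,2,1,4)\in\mathcal K_0$$
has positive probability, so $\tilde\pi(\mathcal K_0)>0$. By (4), $\Pi\to0$ as $q\to0$ with $p<1$ fixed.

*Step 4: Left of $c$.* Take $(p,q)=(1,0)$. Some diagonal state is stuck, so $\tilde\pi(\mathcal K_1)>0$.

The chain can leave $\{x_1\le x_2\}$ only from a diagonal state where both defenders intend the same move. One defender then advances. The other has an unchanged local state, so it repeats its move and succeeds. Meanwhile the leader cannot move away and, by the observation, does not move back. The chain thus returns to the diagonal without visiting a stuck state, and $\tilde\pi(\mathcal K_0)=0$. By (4), $\Pi\to1$ as $(p,q)\to(1,0)$.

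This proves the bounds on $\Pi_j$. For large $L$, Proposition 2.1 excludes both $\theta^*<c$ and $\theta^*>c$. □

## IV. ANALYSIS OF THE REPLAY GAP

### A. Main Result

For $g:\mathcal S\to\mathbb R$, define
$$\Gamma_j(g)=\sum_{k\ge0}\mathrm{Cov}\big(f(s(0)),g(s(k))\big),$$
where the chain is stationary with transition matrix $P_j$. At a sliding threshold, put
$$\kappa=\frac{\omega_-\Gamma_-(h_+-h_-)+\omega_+\Gamma_+(h_+-h_-)}{a+b},\qquad
(\omega_-,\omega_+)=\begin{cases}(1,0),&a<b,\\(\frac12,\frac12),&a=b,\\(0,1),&a>b.\end{cases}$$
The function $h_+-h_-$ measures how much the present state favors profile $+$. The coefficient $\kappa$ records how well recent observations predict that advantage.

**Theorem 4.1:** Fix a model satisfying Assumption 2.1. There are constants $C,L_0$ and deterministic numbers $\epsilon_L\to0$ such that the following hold almost surely for every $L\ge L_0$.

1. If $\theta^*$ is not a sliding threshold, then $D_n\to0$.
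2. If $\theta^*$ is a sliding threshold, then $\limsup_n|L^2D_n-\kappa|\le\epsilon_L$.
3. If $\sigma_{n+1}$ is instead any function of $S_0,\dots,S_n$, then $\limsup_n|D_n|\le CL^{-3/2}$.

So a communication-free controller always comes within $O(L^{-2})$ of the learner. By Theorem 3.1, no other choice of communication-free controller improves this order in general, and the exponent in part 3 is also sharp. In that example $h_+-h_-=2x_2-1$ and $\kappa=\frac12$, in agreement with Table I.

### B. Proof of Theorem 4.1

The main step is to show that $Z_n$ has density about $1/((a+b)L)$ on the scale $\sqrt L$, although its increments depend on the state left by the preceding interval. We proceed through five claims.

Constants do not depend on $L$, and $\tilde O$ hides powers of $\log L$. *Negligible* means $O(L^{-k})$ for every $k$. Put $\ell=\sqrt L\log L$, and let $\varphi_v$ be the centered normal density with variance $v$.

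For each $L$ we use countably many bounded random sequences. Every subsequence of times has a further subsequence along which all their time averages converge. We write $\langle Y_n\rangle$ for such a limit, and $D$ for the corresponding limit of $D_n$. It suffices to estimate $D$ uniformly over these choices. The average is shift invariant, and the martingale strong law gives $\langle Y_{n+1}\rangle=\langle E[Y_{n+1}\mid\mathcal F_n]\rangle$ for adapted sequences.

**Claim 4.1:** Fix a cell and omit its index. Start its chain at $x$, and let $S=\sum_{k=1}^Lf(s(k))$. Then $\Pr[|S-L\Pi|>\ell]$ is negligible. There are $v,t_0>0$, $\delta<1$, and $\lambda(t)=\exp(i\Pi t-vt^2/2+O(|t|^3))$ such that, for each fixed $g$ and $|t|\le t_0$,
$$E_x[e^{itS}g(s(L))]=\lambda(t)^L\big[\pi g+it\big(\psi(x)\pi g+\Gamma(g)\big)+O(t^2)\big]+O(\delta^L).\tag{5}$$
If $\pi g=0$, then for every bounded $F$ and every $y$,
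$$|E_x[g(s(L))F(S)]|\le CL^{-1/2}\sup|F|,\tag{6}$$
$$E_x[g(s(L));S>y]=\Gamma(g)\varphi_{vL}(y-L\Pi)+\tilde O(L^{-1})\mathbf 1\{|y-L\Pi|\le\ell\}+\text{negligible}.\tag{7}$$
Equation (7) also holds with $S\ge y$.

*Proof:* The variable $S-L\Pi$ is a sum of $L$ bounded martingale differences plus a bounded term. Azuma's inequality gives the tail bound.

For (5) we use the classical spectral method [8]. The left side equals $P(t)^Lg(x)$, where $P(t)=P\,\mathrm{diag}(e^{itf})$. Suppose $P(t)$ has an eigenvalue $z$ of modulus one, with eigenvector $\phi$. The set where $|\phi|$ is maximal is closed, so it contains the recurrent class. On transitions $x\to y$ in that class, $e^{itf(y)}\phi(y)=z\phi(x)$. The two self-loops force $e^{it}=1$. Hence $P(t)^L=O(\delta^L)$ for $t_0\le|t|\le\pi$.

Near zero, analytic perturbation of the simple eigenvalue $1$ gives $P(t)^L=\lambda(t)^LQ(t)+O(\delta^L)$ on a complex disc, with $\lambda$ and the projection $Q$ analytic. The limit
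$$E_x[(S-L\Pi)g(s(L))]\to\psi(x)\pi g+\Gamma(g)$$
identifies $Q'(0)$ and gives (5). The asymptotic variance $v$ vanishes only if $f-\Pi$ sums to zero around every recurrent cycle. The self-loops exclude this.

Now let $\pi g=0$. Fourier inversion gives, uniformly in integers $u$,
$$E_x[g(s(L));S=u]=-\Gamma(g)\varphi_{vL}'(u-L\Pi)+O(L^{-3/2}),$$
since the error is at most $C\int(t^2+Lt^4)e^{-Lt^2/C}dt+O(\delta^L)$. Sum over the relevant $u$ with $|u-L\Pi|\le\ell$. Together with the tail bound and $E_xg(s(L))=O(\delta^L)$, this yields (6) and (7). □

**Claim 4.2:** If the profile changes with frequency zero, then $D=0$. In all cases,
$$LD=\big\langle h_{\sigma_{n+1}}(X_{n+1})-\pi_{\sigma_n}h_{\sigma_{n+1}}\big\rangle+O(\delta^L).\tag{8}$$

*Proof:* Write $X_n'=s'(nL)$. Average (2) for both copies, conditioning on the whole schedule for the replay. After shifting an index,
$$LD=\big\langle(h_{\sigma_{n+1}}-h_{\sigma_n})(X_{n+1})-(h_{\sigma_{n+1}}-h_{\sigma_n})(X'_{n+1})\big\rangle .$$
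This proves the first assertion. The law of $X_{n+1}$ given $\mathcal F_n$ is within $O(\delta^L)$ of $\pi_{\sigma_n}$. So is the law of $X'_{n+1}$ given the replay's past and the whole schedule. This gives (8). □

Part 3 of the theorem follows from (6) and (8), since, given $\mathcal F_n$, the cell $\sigma_{n+1}$ is a function of $S_n$.

**Claim 4.3:** For large $L$, if $\theta^*$ is not a sliding threshold, then the profile changes with frequency zero.

*Proof:* This is clear unless $\theta^*$ is a threshold $c$. Replacing $f$ by $m-f$ if necessary, assume $a\le0$. Put $Y_n=Z_n+\psi_-(X_n)$, $M=\max|\psi_-|$, and
$$V(y)=\sqrt{1+(\min\{y+M,0\})^2}.$$
This function is convex, nonincreasing and Lipschitz.

When $\sigma_n=+$, the value $V(Y_n)$ is minimal, so its conditional drift is nonnegative. When $\sigma_n=-$, equation (1) gives $E[Y_{n+1}\mid\mathcal F_n]=Y_n+aL\le Y_n$. The drift of $V(Y_n)$ is again nonnegative, by Jensen's inequality.

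In the second case, the central limit theorem implied by (5) shows that, for large $L$, the variable $Y_{n+1}$ takes at least two values below $-M$. Since $V$ is strictly convex there, the drift is positive. By compactness, it is bounded away from zero for $-mL\le Z_n\le0$.

But $V(Y_n)=o(n)$ and its increments are bounded. Hence $\{\sigma_n=-,\ Z_n\ge-mL\}$ has frequency zero. Every change from $-$ to $+$ starts in this set. □

This proves part 1. From now on, $\theta^*=c$ is sliding. Replacing $f$ by $m-f$ leaves $\kappa$ unchanged, so we assume $a\le b$. Put
$$d_-=a,\qquad d_+=-b,\qquad \mathbf 1_n=\mathbf 1\{\sigma_n=+\},\qquad \Lambda=\frac1{(a+b)L}.$$

Outside a set of times of negligible frequency,
$$|Z_{n+1}-Z_n-d_{\sigma_n}L|\le\ell\qquad\text{and}\qquad -bL-\ell\le Z_n\le aL+\ell .\tag{9}$$
The first bound follows from Claim 4.1. For the second, consider the distance of $Z_n$ from the stated range, in units of $aL/2$ and rounded up. When the first bound holds, this integer decreases or remains zero. Otherwise it increases by $O(1)$.

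We compare $Z_n$ with a walk whose increments do not depend on the state. Define
$$\beta_-=\pi_-\psi_+,\qquad\beta_+=\pi_+\psi_-,\qquad\eta_-=0,\qquad\eta_+=\beta_-+\beta_+ .$$
Let $\xi_\sigma$ have the law of $S-cL+\eta_\sigma$ for the stationary chain $P_\sigma$. The shift $\eta_+$ accounts for the two transients caused by an isolated use of profile $+$. Put
$$K_\sigma F(z)=EF(z+\xi_\sigma),\qquad\gamma=1-L^{-2},\qquad H_\sigma=\sum_{j\ge0}\gamma^jK_{-\sigma}^{\,j}.$$

A *bump* is a density $\chi=\varphi_{wL}*\nu$, where $w>0$ is fixed and $\nu$ is a probability measure with $\int|y|\,d\nu\le2mL$. Constants may depend on $w$ but not on $\nu$.

**Claim 4.4:** Every bump satisfies
$$\langle H_{\sigma_n}\chi(Z_n)\rangle=\Lambda+\tilde O(L^{-3/2}).\tag{10}$$
Also, $Z_n$ visits any given interval of length $O(\ell)$ in $[-2mL,2mL]$ with frequency $\tilde O(L^{-1/2})$.

*Proof:* Let $G=H_-H_+\chi$. Convolutions commute, so for both signs
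$$G-\gamma K_\sigma G=H_\sigma\chi .\tag{11}$$
With $k_\sigma(t)=Ee^{it\xi_\sigma}$, the Fourier transform of $G$ is
$$\hat G=\frac{\hat\chi}{(1-\gamma k_-)(1-\gamma k_+)},\qquad|\hat\chi(t)|\le e^{-wLt^2/2}.$$

*Step 1: Smoothness of $G$.* We show that
$$\int|t\hat G|\,dt=\tilde O(L^{-1}),\qquad\int t^2|\hat G|\,dt=O(L^{-3/2}).\tag{12}$$
Since $|\hat G|\le L^4|\hat\chi|$, the range $|t|>t_0$ is negligible.

Let $M_\sigma=d_\sigma L+\eta_\sigma$. For $|t|\le t_0$, equation (5) gives $k_\sigma(t)=e^{iM_\sigma t-\zeta}+O(\delta^L)$. If $t_0$ is small and $L$ is large, then $|\zeta|\le Lv_\sigma t^2$ and $\operatorname{Re}\zeta\ge Lv_\sigma t^2/4$. The quantity $|1-\gamma k_\sigma|$ is at least each of
$$1-\gamma,\qquad 1-|k_\sigma|,\qquad |1-e^{iM_\sigma t}|-|e^{iM_\sigma t}-\gamma k_\sigma| .$$
Combining these bounds,
$$C|1-\gamma k_\sigma(t)|\ge L^{-2}+\operatorname{dist}(M_\sigma t,2\pi\mathbb Z)+\min\{1,Lt^2\}.\tag{13}$$

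On the period $|M_\sigma t-2\pi j|\le\pi$ with $j\ne0$, the size of $t$ is of order $|j|/L$. By (13), the integral of $|1-\gamma k_\sigma|^{-2}$ over the part of this period in $[-t_0,t_0]$ is $O(j^{-2}+L^{-1})$. Use $2|\hat G|\le|\hat\chi|\sum_\sigma|1-\gamma k_\sigma|^{-2}$. For $k=1,2$, these periods contribute to $\int|t|^k|\hat G|$ at most
$$C\sum_{j\ge1}(j/L)^k(j^{-2}+L^{-1})e^{-j^2/(CL)} .$$
The period $j=0$ contributes $\tilde O(L^{-2})$. This proves (12).

*Step 2: Size of $G$.* We show that $L^{-2}G(z)=O(L^{-1})$ for all $z$, and
$$L^{-2}G(z)=\Lambda+\tilde O(L^{-2})\qquad\text{for }|z|\le2mL.\tag{14}$$

The range $|t|\ge L^{-2}$ contributes $\tilde O(1)$ to $\int|\hat G|$. This follows from (13) for $|t|\le1/(2mL)$, and from (12) beyond that. For $|t|\le L^{-2}$ and $|z|\le2mL$, Taylor expansion gives
$$1-\gamma k_\sigma(t)=(L^{-2}-id_\sigma Lt)(1+O(L^{-1})),\qquad\hat\chi(t)e^{itz}=1+O(L^{-1}).$$
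Finally,
$$\frac{L^{-2}}{2\pi}\int_{\mathbb R}\frac{dt}{(L^{-2}-iaLt)(L^{-2}+ibLt)}=\Lambda .$$
With absolute values inside the integral, this expression is $O(L^{-1})$, and the range $|t|>L^{-2}$ contributes $O(L^{-2})$. Both assertions follow.

*Step 3: A first estimate.* Let $e_n=\psi_{\sigma_n}(X_n)-\eta_{\sigma_n}$. By (5),
$$E[e^{it(Z_{n+1}-Z_n)}\mid\mathcal F_n]=k_{\sigma_n}(t)(1+ite_n)+O(t^2+\delta^L).$$
The left side also equals $k_{\sigma_n}(t)+O(|t|+\delta^L)$. Both estimates hold trivially for $|t|>t_0$. Integrating against $\hat G$ and using (12),
$$E[G(Z_{n+1})\mid\mathcal F_n]=K_{\sigma_n}G(Z_n)+e_nK_{\sigma_n}G'(Z_n)+O(L^{-3/2}),\tag{15}$$
$$E[G'(Z_{n+1})\mid\mathcal F_n]=K_{\sigma_n}G'(Z_n)+O(L^{-3/2}).\tag{16}$$

Average (15), and apply (9), (11) and (14). This gives
$$\langle H_{\sigma_n}\chi(Z_n)\rangle=\Lambda+\langle e_n\gamma K_{\sigma_n}G'(Z_n)\rangle+O(L^{-3/2}).\tag{17}$$
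Since $\sup|G'|=\tilde O(L^{-1})$, the left side is $\tilde O(L^{-1})$ for every bump. Also $H_\sigma\chi\ge\chi$. Taking $\nu$ uniform on an interval proves the assertion about visits.

*Step 4: Cancellation of the transients.* We have $|\chi'|\le CL^{-1/2}\varphi_{2wL}*\nu$. Step 3 therefore gives $\langle|H_{\sigma_n}\chi'(Z_n)|\rangle=\tilde O(L^{-3/2})$.

Put $U_n=G'(Z_n)$. By the derivative of (11), we may replace $\gamma K_{\sigma_n}G'(Z_n)$ by $U_n$ in (17), with error $\tilde O(L^{-3/2})$. The same replacement in (16) gives
$$\langle\mathbf 1_{n-1}U_n\rangle=\langle\mathbf 1_nU_{n+1}\rangle=\langle\mathbf 1_nU_n\rangle+\tilde O(L^{-3/2}).\tag{18}$$

It remains to bound $\langle e_nU_n\rangle$. Given $\mathcal F_{n-1}$, both $\sigma_n$ and $U_n$ are functions of $S_{n-1}$. By (6), with error $\tilde O(L^{-3/2})$, we may replace $e_n$ by
$$\pi_{\sigma_{n-1}}\psi_{\sigma_n}-\eta_{\sigma_n}=\beta_+(\mathbf 1_{n-1}-\mathbf 1_n)-\eta_+\mathbf 1_{n-1}\mathbf 1_n .$$
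This identity is checked on the four sign pairs, using $\pi_\sigma\psi_\sigma=0$.

The first term is handled by (18). By (9) and $a\le b$, two consecutive uses of profile $+$ require $|Z_{n-1}-bL|\le\ell$, apart from a negligible frequency. They thus have frequency $\tilde O(L^{-1/2})$. As $U_n=\tilde O(L^{-1})$, the second term also contributes $\tilde O(L^{-3/2})$. □

**Claim 4.5:** For both signs,
$$W_\sigma:=\big\langle\mathbf 1\{\sigma_n=\sigma\}\,\varphi_{v_\sigma L}(Z_n+d_\sigma L)\big\rangle=(\omega_\sigma+o(1))\Lambda .$$

*Proof:* Let $\chi$ be a normal bump centered at $y$, and fix $\varepsilon>0$. By Azuma's inequality, $K_\sigma^j\chi(z)$ is exponentially small in $jL$ whenever $j\ge1$ and $|z+jd_\sigma L-y|\ge\varepsilon jL$.

Apply (10) to $\chi=\varphi_{v_-L}(\cdot+aL)$. On $z\ge0$, the function $H_+\chi$ is negligible. On $z\le0$, the terms of $H_-\chi$ with $j\ge2$ have a negligible sum. If $a<b$, the term $j=1$ is negligible too, so $W_-=\Lambda+\tilde O(L^{-3/2})$. In that case $W_+$ is negligible by (9).

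Now let $a=b$, and put $v=v_-+v_+$. Fourier inversion and (5) give $K_+\chi=\varphi_{vL}+O(L^{-1})$. Both $K_+\chi$ and $\varphi_{vL}$ are negligible outside $[-3\ell,3\ell]$. Define
$$A_\sigma=\langle\mathbf 1\{\sigma_n=\sigma\}\varphi_{vL}(Z_n)\rangle .$$
Claim 4.4 yields $W_-+A_-=(1+o(1))\Lambda$. In the same way, $W_++A_+=(1+o(1))\Lambda$. Applying (10) to $\varphi_{vL}$ gives $A_-+A_+=(1+o(1))\Lambda$. It therefore suffices to prove $A_\pm\le(\frac12+o(1))\Lambda$.

Fix $\varepsilon>0$, and let $F$ be $\varphi_{(v-w)L}$ restricted to $(-\infty,\varepsilon\sqrt L]$. For small fixed $w$,
$$F*\varphi_{wL}\ge(1-\varepsilon)\varphi_{vL}\qquad\text{on }z\le0 .$$
Indeed, given that the sum of the two normal variables equals $z\le0$, the first has nonpositive mean and variance at most $wL$. Since $H_\sigma\chi\ge\chi$ for every bump, (10) gives
$$(1-\varepsilon)A_-\le(1+o(1))\Lambda\int F .$$
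Let $\varepsilon\to0$, so that $\int F\to\frac12$. The reflected argument bounds $A_+$. □

We can now prove part 2. In (8), write $h_{\sigma_{n+1}}=h_-+\mathbf 1_{n+1}(h_+-h_-)$. The term $h_-$ contributes $O(\delta^L)$. For the other term, apply (7) with $y=cL-Z_n$ and
$$g=h_+-h_--\pi_{\sigma_n}(h_+-h_-).$$
By the bound on visits in Claim 4.4, the error in (7) averages to $\tilde O(L^{-3/2})$. Hence
$$LD=\sum_{\sigma=\pm}\Gamma_\sigma(h_+-h_-)W_\sigma+\tilde O(L^{-3/2})=\frac{\kappa+o(1)}L .$$
All error bounds are deterministic, and there are finitely many thresholds. This proves Theorem 4.1. □

## V. CONCLUDING REMARKS

A converged scalar model can remain a channel of communication. The two factors of $1/L$ in its value have separate sources. The last few observations decide the next profile in a fraction of order $1/L$ of the intervals. What they reveal is then useful for only a bounded number of the next $L$ stages.

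There are close relatives in learning in games. Fudenberg and Kreps [9] showed that fictitious play can converge in marginal frequencies while joint play remains correlated. Monderer, Samet and Sela [10] showed that smoothing removes the resulting discrepancy between expected and realized payoffs. Banchio and Mantegazza [11] found correlated switching among greedy Q-learners. In those repeated games the correlation is between actions, and a shared seed can reproduce it. Here it is with the hidden state, and Theorem 3.1 shows that a seed cannot in general replace it. Sutton, Koop and Silver [12] observed that a learner that keeps tracking can outperform any converged one. In our setting the advantage persists even though the parameter converges.

The comparison process in Section IV is Kemperman's oscillating random walk [13], whose stationary measures are studied in [7] and [14]. The product of resolvents in (11) follows the Wiener–Hopf approach to such walks. The additional work here is the control of state-dependent increments as $L$ grows, with no arithmetic condition on $a/b$.

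Two questions remain. First, Theorem 3.2 covers one parameter regime of the drill and does not determine the sign of $\kappa$ for the interception rate, or whether it is nonzero. It makes no assertion about the simulations in [1], whose values of $p,q,\rho$ are not reported. Second, with several parameters, more than two profiles can meet at the limit. Identity (11) then has no immediate analogue, and we do not know whether the inverse-square law persists.
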